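\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\E}{\mathbb E}
\title{Identifiability of Frailty Models for Bivariate Current Status Data with Competing Risks and a Common Monitoring Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} Four Gamma frailty models for bivariate competing risks are known to be determined by their joint sub-distribution functions on the whole positive quadrant. When both members of a pair are examined at the same time, only the diagonal of that quadrant is available. We study identifiability in this design with non-parametric baseline hazards, subject at most to a regularity condition at time zero. The shared and shared cause-specific models are identifiable even when the frailty distributions are arbitrary with mean one. For the correlated Gamma model we find all the exceptions to identifiability. In the correlated cause-specific Gamma model, at most two parameter values give the same distribution of the data. If it is known, for one cause, which individual has the larger frailty variance, this model is identifiable if and only if there are at least three causes. Consistency of semi-parametric maximum likelihood estimation follows.

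\section{Introduction}

A current status observation records, at one monitoring time, whether an individual has already failed and, under competing risks, from which cause. When individuals come in pairs, they are often examined together; the two ears of a patient, for instance, are tested at the same visit. Dependence within a pair is commonly described by frailties (Gorfine and Hsu, 2011). One then needs to know whether the data can separate the frailty distribution from the baseline hazards.

Ghosh, Dewanji and Das (2024a, Theorems 2.1--2.4) proved identifiability of the shared, correlated, shared cause-specific and correlated cause-specific Gamma frailty models, with baseline hazards in a parametric family. Ghosh, Dewanji and Das (2024b) treated non-parametric baseline hazards with Gamma frailty, and reported that identifiability is lost when the frailty is also non-parametric; see also Ghosh (2026). In these two papers the joint sub-distribution functions are taken as known at all pairs of times $(t_1,t_2)$. The results of Honor\'e (1993) and Abbring and van den Berg (2003) on multiple spells likewise use exactly observed durations.

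A common monitoring time reveals only the margins and the diagonal $t_1=t_2$ (Jewell et al., 2005). This is the design of both the simulations and the application in Ghosh et al.\ (2024a). Without competing risks, Hens et al.\ (2009) apply the correlated Gamma model to such data, and Chang et al.\ (2007) develop semi-parametric theory for current status family data with covariates under an identifiability assumption. We know of no earlier identifiability result for cause-specific frailties in this design.

In this paper we use only a common monitoring time in a bounded interval, with no covariates and no parametric form for the baseline hazards. For the two shared models we also remove the Gamma assumption, keeping only the usual normalization of the frailty means to one. For the two correlated models the diagonal carries strictly less information than the quadrant, and we determine what is lost. The main result, Theorem 2.4, shows that the number of causes is decisive. With three or more causes, the only possible ambiguity in the correlated cause-specific frailty distribution is an interchange of the two individuals. With one or two causes there are others.

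Section 2 contains the models and the identifiability theorems. Section 3 deals with maximum likelihood estimation, and Section 4 gives some concluding remarks.

\section{The Models and Identifiability}

Individual $k=1,2$ has failure time $T_k$ and is exposed to $L_k$ causes. Given the frailties, the two individuals are independent, with cause-specific hazards
$$\epsilon^{(k)}_j h^{(k)}_j(t),\qquad j=1,\dots,L_k .$$
All frailties are non-negative with mean one. We write $H^{(k)}_j(t)=\int_0^th^{(k)}_j$. Both individuals are examined at a time $X$, independent of everything else, whose distribution has support $[0,\tau]$ with $\tau<\infty$. We observe $(X,J_1,J_2)$, where $J_k$ is the cause of failure if $T_k\le X$, and $J_k=0$ otherwise. The cell probabilities
$$p_{ij}(t)=\Pr(J_1=i,\ J_2=j\mid X=t)$$
are continuous in $t$, so the distribution of the data determines them on $I=(0,\tau)$.

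Let $\cH$ be the class of hazards on $I$ that are positive almost everywhere and have $H(t)<\infty$ on $I$. Let $\cR\subset\cH$ consist of those for which $th(t)/H(t)$ has a limit $\gamma\in(0,\infty)$ as $t\to0$. Then
\begin{equation}\label{rv}
H(st)/H(t)\to s^\gamma\quad\text{uniformly in }s\in[0,1],
\end{equation}
so $H$ is regularly varying at zero with index $\gamma$ (Bingham et al., 1987). The class $\cR$ imposes nothing away from the origin. It contains the family
\begin{equation}\label{family}
h(t)=a(\gamma,\alpha)\,t^{\gamma-1}b(t;\gamma,\alpha),\qquad b(0+;\gamma,\alpha)=1,
\end{equation}
of Ghosh et al.\ (2024a), in which $a(\gamma,\cdot)$ is one-to-one. It also contains the Gompertz and positive piecewise constant hazards.

\begin{definition}
A model $M$ consists of a frailty distribution and baseline hazards in $\cH$. Two models $M,\tilde M$ of the same type are equivalent if $p_{ij}=\tilde p_{ij}$ on $I$ for all $i,j\ge0$. A family of models is identifiable if no two distinct members are equivalent.
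\end{definition}

A tilde always refers to $\tilde M$. Limits and order symbols refer to $t\to0$ unless stated otherwise, and $f\asymp g$ means $f=O(g)$ and $g=O(f)$. As in Heckman and Singer (1984) and Ghosh et al.\ (2024a), we extract information from the behaviour near time zero.

The row and column sums of $(p_{ij})$ give the marginal sub-distribution functions $F^{(k)}_j$ and survival functions $S^{(k)}$. Equivalent models therefore have the same marginal cumulative hazards
$$x_j(t)=\int_0^t\frac{dF^{(1)}_j}{S^{(1)}},\qquad y_j(t)=\int_0^t\frac{dF^{(2)}_j}{S^{(2)}} .$$
Let $\psi(z)=-\log\E e^{-z\epsilon^{(1)}_j}$. If the first individual has one frailty for all causes, then $\sum_ix_i=\psi(\sum_iH^{(1)}_i)$ and $dx_j=\psi'(\sum_iH^{(1)}_i)\,dH^{(1)}_j$. If the frailties of different causes are independent, then $x_j=\psi(H^{(1)}_j)$. The same holds for $y_j$. Since $\psi'>0$, \emph{equivalent models with the same frailty distribution are equal}. Since $\psi'(0)=1$, we also have $x_j\sim H^{(1)}_j$ and $y_j\sim H^{(2)}_j$.

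\subsection{Shared frailty model}

Here $\epsilon^{(k)}_j=\epsilon$ for all $j,k$, and $\epsilon$ has an arbitrary distribution with mean one. For two such distributions, with Laplace transforms $\phi$ and $\tilde\phi$, define near zero
\begin{equation}\label{g}
g(z)=\tilde\phi^{-1}(\phi(z))-z,\qquad \delta(u,v)=g(u+v)-g(u)-g(v).
\end{equation}
Then $g(z)=o(z)$. If $g$ vanishes near zero, then $\phi=\tilde\phi$ by analyticity.

The first theorem is a variant, for unequal margins, of the known fact that an Archimedean copula is determined by its diagonal under a slope condition (Sungur and Yang, 1996; Alsina et al., 2006). That condition corresponds to the finite mean assumption of Elbers and Ridder (1982); see Tedesco (2026) for a recent use. We include the short proof because Theorem 2.3 develops it.

\begin{theorem}
The shared frailty model, with an arbitrary frailty distribution of mean one and baseline hazards in $\cH$, is identifiable.
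\end{theorem}

\begin{proof}
Put $u(t)=\sum_jH^{(1)}_j(t)$ and $v(t)=\sum_jH^{(2)}_j(t)$. For equivalent models and small $t$, the margins give $\tilde u=u+g(u)$ and $\tilde v=v+g(v)$. The cell $p_{00}$ then gives $\delta(u(t),v(t))=0$. Suppose that $|g(z)|/z$, taken as zero at $z=0$, has a positive maximum on a small interval $[0,z_0]$. Its smallest maximizer is $z=u(t)+v(t)$ for some $t>0$. But $g(z)/z$ is a weighted average of $g(u)/u$ and $g(v)/v$, both of which are smaller in modulus. Hence $g=0$ near zero.
\end{proof}

\subsection{Correlated Gamma frailty model}

Here $\epsilon^{(k)}_j=\epsilon^{(k)}$. We parametrize the distribution of Yashin et al.\ (1995) by the variances $a=\sigma_1^2$, $b=\sigma_2^2$ and the covariance $c=\rho\sigma_1\sigma_2$, with $0<c\le\min(a,b)$. Thus $\epsilon^{(1)}=a(Y_0+Y_1)$ and $\epsilon^{(2)}=b(Y_0+Y_2)$, where the $Y_i$ are independent standard Gamma variables with shapes $c/(ab)$, $1/a-c/(ab)$ and $1/b-c/(ab)$. Let $x=\sum_jx_j=a^{-1}\log(1+a\sum_jH^{(1)}_j)$, and define $y$ likewise. Evaluating the Laplace transform gives $\Pr(T_1>s,T_2>u)=C(x(s),y(u))$, where
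\begin{equation}\label{C}
C(x,y)=e^{-x-y+c\,d(x,y)},\qquad d(x,y)=-\frac1{ab}\log\{1-(1-e^{-ax})(1-e^{-by})\}.
\end{equation}
Near the origin $d=xy\,\Omega(ax,by)$, with the analytic function
$$\Omega(u,v)=1-\tfrac12(u+v)+\tfrac16(u^2+v^2)+\tfrac34uv+\cdots .$$
For two models put $\alpha=a-\tilde a$, $\beta=b-\tilde b$, $A=a+\tilde a$ and $B=b+\tilde b$. Then
\begin{align}
d-\tilde d&=-\tfrac12xy\,(\alpha x\,\Omega_1+\beta y\,\Omega_2)\label{e1}\\
&=xy\big\{-\tfrac12(\alpha x+\beta y)+\tfrac16(\alpha Ax^2+\beta By^2)+\tfrac38(\alpha B+\beta A)xy+O((x+y)^3)\big\},\label{e2}
\end{align}
where $\Omega_1,\Omega_2$ are analytic near the origin and equal to one at the origin. If $\alpha\beta<0$, put $r=-\alpha/\beta$. Then $A-rB=2(\tilde a-rb)$, and \eqref{e2} gives, as $x\to0$ with $y/x\to r$,
\begin{equation}\label{e3}
d-\tilde d=\frac\alpha2\,x^2y\Big\{\frac y{rx}-1-\frac56(\tilde a-rb)x+o(x)\Big\}.
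\end{equation}

\begin{lemma}\label{curve}
If $\alpha\beta\ge0$ and $(\alpha,\beta)\ne(0,0)$, then $d\ne\tilde d$ for all $x,y>0$. If $\alpha\beta<0$, the set $\{x,y>0:d=\tilde d\}$ is the graph of an analytic function $\Gamma$ on $(0,\infty)$ with $\Gamma'>0$, and $\partial_x(d-\tilde d)\neq0$ on this graph. Moreover, $\Gamma$ is analytic at zero, with
$$\Gamma(x)=rx\{1+\tfrac56(\tilde a-rb)x+o(x)\}.$$
\end{lemma}

\begin{proof}
As a function of $ax$, the quantity $ab\,d$ is strictly concave and vanishes at zero. So $d$ is strictly decreasing in $a$, and likewise in $b$. This proves the first claim.

For the second, we may assume $\alpha>0>\beta$. Fix $y>0$. As $x$ increases, $d$ rises from $0$ to $y/a$ and solves $\partial_xd=\Phi(d)$, where $\Phi(v)=(1-e^{b(av-y)})/b$. The difference $\Phi-\tilde\Phi$ is positive at $0$ and negative at $y/a$. It is a combination of at most three real exponentials, so it has at most two zeros, counted with multiplicity. It therefore has exactly one zero $v_0$ in $(0,y/a)$.

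The difference of the inverse functions of $d$ and $\tilde d$ is $\int_0^v(1/\Phi-1/\tilde\Phi)$. It decreases on $(0,v_0)$ and then increases to infinity on $(v_0,y/a)$. So there is exactly one $x>0$ with $d=\tilde d$, and there $\partial_x(d-\tilde d)<0$. By symmetry, for each $x>0$ there is exactly one $y>0$ with $d=\tilde d$, and there $\partial_y(d-\tilde d)>0$. The remaining claims follow from \eqref{e3} and the implicit function theorem, applied at the origin to $(d-\tilde d)/(xy)$.
\end{proof}

\begin{theorem}
Let $M$ be a correlated Gamma frailty model with baseline hazards in $\cH$. At most one other model is equivalent to $M$. Such a model exists if and only if both of the following hold.
\begin{enumerate}
\item[(i)] For each individual, the cause-specific baseline hazards are constant multiples of one another almost everywhere on $I$.
\item[(ii)] $y(t)=\Gamma(x(t))$ on $I$, for the curve $\Gamma$ associated with some $\tilde a,\tilde b\ge c$ such that $\alpha\beta<0$.
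\end{enumerate}
Its frailty parameter is then $(\tilde a,\tilde b,c)$.
\end{theorem}

\begin{proof}
Let $\tilde M\ne M$ be equivalent to $M$. The cell $p_{00}$ gives $c\,d=\tilde c\,\tilde d$ at $(x(t),y(t))$. Dividing by $xy$ and letting $t\to0$ gives $c=\tilde c$. Lemma \ref{curve} now gives (ii). Its expansion shows that $M$ determines $r$ and $\tilde a$, and hence $\tilde b$. So $\tilde M$ is unique.

To prove (i), regard $\pi=dx_j/dx=h^{(1)}_j/\sum_ih^{(1)}_i$ as a function of $\xi=x(s)$. It is common to both models. Equality of the cells $p_{j0}$ says that
\begin{equation}\label{volt}
\int_0^\eta\pi(\xi)K(\xi,\eta)\,d\xi=0\quad(0<\eta<x(\tau-)),\qquad K(\xi,\eta)=\frac{\partial_x(C-\tilde C)(\xi,\Gamma(\eta))}\eta .
\end{equation}
The kernel is analytic on $[0,\infty)^2$, and the constant function $1$ also solves \eqref{volt}. By Lemma \ref{curve} and \eqref{e1}, $K(\eta,\eta)\ne0$ for $\eta>0$, and $K(\eta,\eta)\sim-c\alpha r\eta/2$ as $\eta\to0$.

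Differentiating \eqref{volt} once shows that $\pi$ has a continuous version, which is then continuously differentiable. Differentiating again, and subtracting $\pi(\eta)$ times the same identity for the constant solution, gives
$$\pi'(\eta)K(\eta,\eta)=\int_0^\eta\{\pi(\eta)-\pi(\xi)\}\,\partial_\eta^2K(\xi,\eta)\,d\xi .$$
Let $\omega(\eta)\le1$ be the oscillation of $\pi$ on $(0,\eta]$. On bounded intervals we obtain $|\pi'|\le C_0\,\omega$ for a constant $C_0$, so $\omega(\eta)\le C_0\int_0^\eta\omega$. Gronwall's inequality gives $\omega=0$. The second individual is treated in the same way.

Conversely, assume (i) and (ii). Let $\tilde M$ have parameter $(\tilde a,\tilde b,c)$ and the same $x_j,y_j$ as $M$. By (ii), the two models have the same $\Pr(T_1\le t,T_2\le t)$. By (i), each $p_{ij}$ with $i,j\ge1$ is the same constant multiple of this probability in both models. The margins determine the other cells.
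\end{proof}

\subsection{Shared cause-specific frailty model}

In the two cause-specific models, $L_1=L_2=L$ and the pairs $(\epsilon^{(1)}_j,\epsilon^{(2)}_j)$ are independent across $j$. We may then represent $T_k$ as the minimum of latent times $T^{(k)}_j$, which given the frailties are independent with hazards $\epsilon^{(k)}_jh^{(k)}_j$. The pairs $(T^{(1)}_j,T^{(2)}_j)$ are independent across $j$. Their joint survival functions $S_j(s,u)$ have margins $e^{-x_j(s)}$ and $e^{-y_j(u)}$. For two equivalent models put
$$\Delta_j=S_j-\tilde S_j,\qquad R_j(t)=\sup_{[0,t]^2}|\Delta_j|,\qquad m(t)=\sum_j\{x_j(t)+y_j(t)\},$$
and let $\Pi_j(t)=\Pr(T^{(1)}_j\le t,\,T^{(2)}_j\le t)$. The next lemma applies to both cause-specific models.

\begin{lemma}\label{diag}
Fix $j$, and let $U_k=\min_{l\ne j}T^{(k)}_l$ under $M$. Then
$$|\E\,\Delta_j(t\wedge U_1,t\wedge U_2)|\le\tilde\Pi_j\sum_lR_l .$$
If $m(t)\le1/2$, then $|\Delta_j(t,t)|\le2mR_j+2\tilde\Pi_j\sum_lR_l$.
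\end{lemma}

\begin{proof}
We have $p_{jj}(t)=\Pr(T^{(k)}_j\le t\wedge U_k,\ k=1,2)$. Since the margins agree, $\Delta_j$ is also the difference of the joint distribution functions. So replacing the law of the $j$th pair by its law under $\tilde M$ changes $p_{jj}$ by $-\E\,\Delta_j(t\wedge U_1,t\wedge U_2)$. Replacing the other pairs next changes $\Pr(U_1>s,U_2>u)=\prod_{l\neq j}S_l(s,u)$ by at most $\sum_lR_l$ on $[0,t]^2$. It therefore changes $p_{jj}$ by at most $\tilde\Pi_j\sum_lR_l$. The total change is zero, which proves the first bound. The second follows because $\Pr(U_1\wedge U_2\le t)\le m$.
\end{proof}

In the shared cause-specific model, $\epsilon^{(1)}_j=\epsilon^{(2)}_j=\epsilon_j$. We let $\epsilon_j$ have an arbitrary distribution with mean one and Laplace transform $\phi_j$. No higher moments are assumed, so $\phi_j-\tilde\phi_j$ may oscillate near zero or vanish there to infinite order. We control this by a Bernstein-type inequality, proved by the usual harmonic measure argument.

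\begin{lemma}\label{bern}
Let $F$ be analytic in $|\operatorname{Im}w|<\pi/2$ and continuous on the closed strip, with $|F|\le1$. Suppose that $|F(w)|\le\varepsilon e^{\Lambda|w|}$ for real $w$, where $\varepsilon>0$ and $\Lambda\ge0$. Then
$$|F'(0)|\le C_0\,\varepsilon K\log K,\qquad K=3+\Lambda+\log^+(1/\varepsilon),$$
with an absolute constant $C_0$.
\end{lemma}

\begin{proof}
In the strip $0<\operatorname{Im}w<\pi/2$, the subharmonic function $\log|F|$ is bounded by the Poisson integral of its boundary values. The kernel for the real axis at height $\eta$ is
$$\frac{\sin\eta\cos\eta}{\pi(\sinh^2v+\sin^2\eta)} .$$
It has mass $1-2\eta/\pi$, and first absolute moment $O(\eta\log(1/\eta))$ for $\eta\le1/e$. The lower strip is symmetric. Hence, for $|\eta|\le1/e$,
$$\log|F(\xi+i\eta)|\le(1-2|\eta|/\pi)\log\varepsilon+\Lambda\{|\xi|+O(|\eta|\log(1/|\eta|))\}.$$
On the disc $|w|\le1/(K\log K)$ this is at most $\log\varepsilon+O(1)$. Cauchy's estimate completes the proof.
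\end{proof}

\begin{theorem}
Let $M$ be a shared cause-specific frailty model with arbitrary frailty distributions of mean one and baseline hazards in $\cR$. No other model of this type is equivalent to $M$.
\end{theorem}

\begin{proof}
Let $\tilde M$ be equivalent to $M$, and define $g_j,\delta_j$ by \eqref{g}. Let $u_j(t)$ and $v_j(t)$ be the larger and the smaller of $H^{(1)}_j(t)$ and $H^{(2)}_j(t)$, and put $z_j=u_j+v_j$. Since the baseline hazards are in $\cR$, there are $0<\gamma_1<\gamma_2$ and $t_0\le1/e$ such that
\begin{equation}\label{pow}
(s/t)^{\gamma_2}\le f(s)/f(t)\le(s/t)^{\gamma_1}\qquad(0<s\le t\le t_0)
\end{equation}
for $f=H^{(k)}_j$ and $f=z_j$. Thus $m=O(t^{\gamma_1})$ and $z_j/v_j=O(t^{-\gamma_2})$. Take $t_0$ so small that $m(t_0)\le1/2$, $|g_j(z)|\le z/2$ on $[0,z_j(t_0)]$, and $|\tilde\phi_j'|\ge1/2$ on $[0,2z_j(t_0)]$.

With $u=H^{(1)}_j(s_1)$ and $v=H^{(2)}_j(s_2)$, equality of the margins gives
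$$\Delta_j(s_1,s_2)=\tilde\phi_j\big(u+v+g_j(u+v)\big)-\tilde\phi_j\big(u+v+g_j(u)+g_j(v)\big).$$
Hence $|\Delta_j(s_1,s_2)|$ lies between $|\delta_j(u,v)|/2$ and $|\delta_j(u,v)|$ for $s_1,s_2\le t_0$. Define
$$Q(t)=\max_j|g_j(z_j(t))|/z_j(t).$$
This function is continuous on $[0,t_0]$, with $Q(0)=0$ and $Q\le1/2$. We must show that it vanishes near zero. Put $\kappa=\gamma_1/2$. The constants $C_1,C_2,\dots$ and $c_0$ below depend only on the two models and $t_0$.

\medskip\noindent\emph{Step 1: an upper bound.} Suppose that $\lambda\ge0$, $Nt_0^\lambda\ge1$ and $Q(s)\le Ns^\lambda$ on $(0,t_0]$. We claim that, for $0<t\le t_0$,
\begin{equation}\label{up}
|\delta_j(u_j,v_j)|\le C_1Nt^{\lambda+\kappa}\min\{z_j,(1+\lambda)v_j\}.
\end{equation}
We have $R_l\le2Nt^\lambda z_l$ for all $l$. Also $\tilde\Pi_j\le\min(x_j,y_j)\le v_j$, by Jensen's inequality. So Lemma \ref{diag} gives
\begin{equation}\label{up0}
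|\delta_j(u_j,v_j)|\le C_2t^{\gamma_1}(R_j+Nt^\lambda v_j).
\end{equation}
This proves \eqref{up} if $(1+\lambda)v_j\ge z_j$.

Otherwise $1+\lambda<z_j/v_j=O(t^{-\gamma_2})$. The function $\ell=\phi_j-\tilde\phi_j$ is analytic in the right half-plane and continuous on its closure, with $|\ell(\zeta)|\le2|\zeta|$. Also $|\ell|\le|g_j|$ on $[0,z_j(t_0)]$. Fix $0<z\le z_j(t)$ and put $F(w)=\ell(ze^w)/(2ze^w)$. For real $w$,
$$|F(w)|\le Nt^\lambda e^{\lambda|w|/\gamma_1}.$$
This is immediate if $ze^w\le z_j(t)$. If $ze^w=z_j(s)$ with $t<s\le t_0$, it holds because \eqref{pow} gives $s\le te^{w/\gamma_1}$. If $ze^w>z_j(t_0)$, then $te^{w/\gamma_1}\ge t_0$, and the bound is at least one.

Apply Lemma \ref{bern} with $\varepsilon=Nt^\lambda$ and $\Lambda=\lambda/\gamma_1$. Here $K\le C_3(1+\lambda)\log(1/t)$ and $\log K\le C_4\log(1/t)$. Since $2F'(0)=\ell'(z)-\ell(z)/z$, we obtain
$$|\ell'(z)|\le C_5(1+\lambda)Nt^\lambda\log^2(1/t).$$
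Differentiating $\phi_j(z)=\tilde\phi_j(z+g_j(z))$ and using $0\le\tilde\phi_j''(\zeta)\le1/\zeta$ gives $|g_j'(z)|\le2|\ell'(z)|+4|g_j(z)|/z$. Therefore
$$R_j\le2v_j\sup_{(0,z_j(t)]}|g_j'|\le C_6(1+\lambda)Nt^\lambda v_j\log^2(1/t).$$
Substitution in \eqref{up0} proves \eqref{up}.

\medskip\noindent\emph{Step 2: a lower bound.} Let $\mu,N'>0$ and $\theta\ge0$. Suppose that $Q(s)\le\theta+N's^\mu$ for $s\le t$, with equality at $s=t$, and let $j$ attain the maximum in $Q(t)$. By \eqref{pow}, both $u_j(t)$ and $v_j(t)$ are values $z_j(s)$ with $(s/t)^{\gamma_2}\le u_j/z_j$. Hence
$$|g_j(u_j)|+|g_j(v_j)|\le z_j\{\theta+N't^\mu(1-v_j/z_j)^{\mu/\gamma_2}\}.$$
On the other hand, $|g_j(z_j)|=z_j(\theta+N't^\mu)$. With $c_0=\frac12\min(1,1/\gamma_2)$, it follows that
\begin{equation}\label{low}
|\delta_j(u_j,v_j)|\ge c_0N't^\mu\min\{z_j,\mu v_j\}.
\end{equation}

\medskip\noindent\emph{Step 3: $Q$ vanishes to infinite order.} Assume the hypothesis of Step 1, and take $\mu=\lambda+\kappa$. For $N'$ large enough, independently of $t$ and $\theta$, the bounds \eqref{up} and \eqref{low} are incompatible. So, for each $\theta>0$, there is no first time at which $Q(t)$ reaches $\theta+N't^\mu$. Letting $\theta\to0$ gives $Q(t)\le N't^{\lambda+\kappa}$. Starting from $\lambda=0$ and $N=1$, we find by induction that $Q(t)=O(t^\lambda)$ for every $\lambda$.

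\medskip\noindent\emph{Step 4: $Q$ vanishes near zero.} Suppose it does not. For $\lambda\ge1$, the maximum $N_\lambda$ of $Q(s)/s^\lambda$ on $(0,t_0]$ is attained at some $t_\lambda$, by Step 3. (This is the classical device of P\'olya peaks.) For every $s<t_0$ with $Q(s)>0$ we have $N_\lambda\ge Q(s)s^{-\lambda}$ and $t_\lambda^\lambda\le s^\lambda/Q(s)$. Thus $N_\lambda t_0^\lambda\to\infty$ and $t_\lambda\to0$ as $\lambda\to\infty$. At $t=t_\lambda$, compare \eqref{up} and \eqref{low} with $N=N'=N_\lambda$, $\mu=\lambda$ and $\theta=0$. This gives $c_0\le2C_1t_\lambda^\kappa$ for all large $\lambda$, a contradiction.

Hence $\phi_j=\tilde\phi_j$ for all $j$, and $\tilde M=M$.
\end{proof}

\subsection{Correlated cause-specific Gamma frailty model}

Now $(\epsilon^{(1)}_j,\epsilon^{(2)}_j)$ has the distribution of Sub-section 2.2, with parameters $a_j=\sigma_{1j}^2$, $b_j=\sigma_{2j}^2$ and $c_j=\rho_j\sigma_{1j}\sigma_{2j}$. We attach a subscript $j$ to the notation of that sub-section. Thus
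$$S_j(s,u)=C_j(x_j(s),y_j(u)),\qquad H^{(1)}_j=\frac{e^{a_jx_j}-1}{a_j},\qquad H^{(2)}_j=\frac{e^{b_jy_j}-1}{b_j}.$$

Some ambiguity is unavoidable. Give all causes the same parameter $(a,b,c)$ with $a\ne b$, and take the Gompertz hazards $h^{(1)}_j=e^{at}$ and $h^{(2)}_j=e^{bt}$. Then $x_j=y_j=t$. The table $(p_{ij})$ has equal margins and is invariant under relabelling of the causes, so it is symmetric. Interchanging the individuals therefore gives a different but equivalent model, for every $L$.

\begin{theorem}
Consider the correlated cause-specific Gamma frailty model with $L$ causes, and let $M$ have baseline hazards in $\cR$.
\begin{enumerate}
\item[(a)] At most one model $\tilde M\ne M$ is equivalent to $M$. If it exists, then $\tilde c_j=c_j$ and $(a_j-\tilde a_j)(b_j-\tilde b_j)<0$ for every $j$.
\item[(b)] If $L\ge3$ and $\tilde M$ exists, then $(\tilde\sigma_{1j},\tilde\sigma_{2j},\tilde\rho_j)=(\sigma_{2j},\sigma_{1j},\rho_j)$ for every $j$. Moreover, $x_j=y_j$ for every $j$ on some interval $(0,t_0)$.
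\item[(c)] The family of models with baseline hazards in $\cR$ and $\sigma_{11}\le\sigma_{21}$ is identifiable if and only if $L\ge3$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a) and (b)]
The case $L=1$ is contained in Theorem 2.2. So let $L\ge2$, and let $\tilde M\ne M$ be equivalent to $M$. By \eqref{C}, $\Pi_j\sim(1+c_j)x_jy_j$. Since $(1-m)\Pi_j\le p_{jj}\le\Pi_j$, we have $\tilde c_j=c_j$. Put
$$E_j=c_j(d_j-\tilde d_j),\qquad e_j=|\alpha_j|x_j+|\beta_j|y_j,\qquad R=\sum_lx_ly_le_l ,$$
and write $E_j[s,u]=E_j(x_j(s),y_j(u))$. Functions of time without an argument are evaluated at $t$. On $[0,t]^2$ we have $\Delta_j(s,u)=(1+O(m))E_j[s,u]$. By \eqref{e1}, $R_j=O(x_jy_je_j)$, and Lemma \ref{diag} gives
\begin{equation}\label{jj}
\alpha_jx_j+\beta_jy_j=O(me_j+R)\qquad\text{for every }j.
\end{equation}

For distinct causes $j$ and $i$,
$$p_{ji}(t)=\iint_{[0,t]^2}S\,\lambda_j\,\chi_i\;dx_j(s)\,dy_i(u),$$
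where $S=\prod_lS_l$, $\lambda_j=1-c_j\partial_xd_j$ and $\chi_i=1-c_i\partial_yd_i$. The difference of the integrands in the two models is exactly $-\partial_xE_j-\partial_yE_i+V_{ji}$, where
\begin{equation}\label{V}
V_{ji}=(S-\tilde S)\tilde\lambda_j\tilde\chi_i+(1-S\chi_i)\,\partial_xE_j+(1-S\tilde\lambda_j)\,\partial_yE_i=O(R+my_je_j+mx_ie_i).
\end{equation}
So $p_{ji}=\tilde p_{ji}$ becomes
\begin{equation}\label{ji}
\int_0^tE_j[t,u]\,dy_i(u)+\int_0^tE_i[s,t]\,dx_j(s)=\iint_{[0,t]^2}V_{ji}\,dx_j\,dy_i .
\end{equation}

\medskip\noindent\emph{Step 1: first-order constraints.} The functions $x_l,y_l$ and the non-zero $e_l$ are regularly varying with positive indices. Recall that a sum has the smallest index of its terms, that indices add under multiplication, and that a function of larger index is negligible against one of smaller index. By \eqref{jj}, if $\alpha_l\beta_l\ge0$ then $e_l=O(R)$. Consequently,
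\begin{equation}\label{imp}
R=o(e_l)\quad\Longrightarrow\quad\alpha_l\beta_l<0,\quad y_l/x_l\to r_l=-\alpha_l/\beta_l,\quad x_l\asymp y_l\asymp e_l .
\end{equation}

Some $e_l$ is non-zero, because $\tilde M\ne M$. Choose $j$ so that $e_j$ has the smallest index, say $\gamma$. The index of $R$ exceeds $\gamma$, so \eqref{imp} applies to $j$. In the sum defining $R$, the terms with $\alpha_l\beta_l\ge0$ are $o(R)$ and the others are $O(e_l^3)$. So $R$ has index at least $3\gamma$, and $R=o(x_j^2)$.

By \eqref{rv} and \eqref{e1}, the function $s\mapsto E_j[t,st]/(x_j^2y_j)$ converges uniformly on $[0,1]$ to $-\frac12c_j\alpha_js^\gamma(1-s^\gamma)$. The distribution functions $s\mapsto y_i(st)/y_i(t)$ converge to $s^{\gamma'}$ for some $\gamma'>0$. Hence, for $i\ne j$, the first integral in \eqref{ji} has exact order $x_j^3y_i$. The second integral is $O(x_jx_iy_ie_i)$, and the right side is $o(x_j^3y_i)+o(x_jx_iy_ie_i)$. Therefore
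$$x_j^2=O(x_ie_i).$$
In particular $R=o(e_i)$, so \eqref{imp} applies to $i$, and $x_j=O(x_i)$. Thus $e_i$ also has the smallest index, and the roles of $i$ and $j$ may be exchanged. We conclude that \eqref{imp} applies to every cause, and that all $x_l,y_l$ are of the same order as $w=x_1$.

All indices now equal $\gamma$. Since $\int_0^1\xi(1-\xi)\,d\xi=1/6$, the same limiting argument gives, for all $j,i$,
\begin{equation}\label{edge}
\int_0^tE_j[t,u]\,dy_i(u)\sim-\frac{c_j\alpha_j}{12}x_j^2y_jy_i,\qquad
\int_0^tE_j[s,t]\,dx_i(s)\sim\frac{c_j\alpha_j}{12}x_j^2y_jx_i .
\end{equation}
The right side of \eqref{ji} is $O(w^5)$, so $c_j\alpha_jx_jy_j\sim c_i\alpha_ix_i^2$ for $i\ne j$. Hence $x_j\sim q_jw$ for constants $q_j>0$, and
\begin{equation}\label{first}
c_j\alpha_jr_jq_j^2=c_i\alpha_iq_i^2\qquad(i\neq j).
\end{equation}
Combining this with the same equation for $i$ and $j$ exchanged gives $r_ir_j=1$ for $i\ne j$.

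\medskip\noindent\emph{Step 2: proof of (a).} By Lemma \ref{diag}, $\E\,\Delta_j(t\wedge U_1,t\wedge U_2)=O(w^5)$. The event $\{U_1\le t,U_2\le t\}$ has probability $O(w^2)$, so it contributes $O(w^5)$ to this expectation. On $[0,t]$, the laws of $U_1$ and $U_2$ are $(1+O(w))\sum_{i\ne j}dx_i$ and $(1+O(w))\sum_{i\ne j}dy_i$. Hence \eqref{edge} yields
$$E_j[t,t]=\frac{c_j\alpha_j}{12}x_j^2y_j\sum_{i\ne j}(y_i-x_i)+o(w^4).$$
Comparing this with \eqref{e3}, we obtain
\begin{equation}\label{second}
\frac{y_j}{r_jx_j}-1=\frac56(\tilde a_j-r_jb_j)x_j+\frac16\sum_{i\ne j}(y_i-x_i)+o(w).
\end{equation}
The model $M$ determines $r_j=\lim y_j/x_j$. It then determines $\tilde a_j$ through \eqref{second}, and $\tilde b_j$ through $\beta_j=-\alpha_j/r_j$. This proves (a).

\medskip\noindent\emph{Step 3: the variances are interchanged when $L\ge3$.} With three or more causes, the equations $r_ir_j=1$ force $r_j=1$, that is, $\beta_j=-\alpha_j$, for all $j$. By \eqref{first}, $\mu=c_j\alpha_jq_j^2\ne0$ does not depend on $j$. By \eqref{second},
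$$D_j:=y_j-x_j=k_jx_j^2+o(w^2),\qquad k_j=\tfrac56(\tilde a_j-b_j)=\tfrac5{12}(A_j-B_j).$$
By \eqref{e2}, $E_j=c_j\alpha_j(P+Q_j)+O(w^5)$, where
$$P(x,y)=\tfrac12xy(y-x),\qquad Q_j(x,y)=xy\big\{\tfrac16(A_jx^2-B_jy^2)-\tfrac38(A_j-B_j)xy\big\}.$$

We add the equations \eqref{ji} for the cells $(j,i)$ and $(i,j)$, and evaluate the sum to order $w^5$. Use the variables $\xi=(s/t)^\gamma$ and $\eta=(u/t)^\gamma$. In these variables $dx_j\,dy_i/w^2$ converges weakly to $q_iq_j\,d\xi\,d\eta$ on the unit square. By \eqref{V}, $V_{ji}/w^3$ converges uniformly to
$$V^0_{ji}(\xi,\eta)=\mu\big\{qP+(q(\xi+\eta)+c_iq_i\xi)P_x+(q(\xi+\eta)+c_jq_j\eta)P_y\big\}.$$
Here $q=\sum_lq_l$, and $P$ and its partial derivatives are evaluated at $(\xi,\eta)$. Since $P$ is antisymmetric, $V^0_{ij}(\eta,\xi)=-V^0_{ji}(\xi,\eta)$. The two right sides therefore cancel to order $w^5$. Regrouping the left sides gives
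\begin{equation}\label{N}
N_{ji}+N_{ij}=o(w^5),\qquad N_{ji}=\int_0^tE_j[t,u]\,dy_i(u)+\int_0^tE_j[s,t]\,dx_i(s).
\end{equation}

The contribution of $Q_j$ to $N_{ji}/(c_j\alpha_jw^5)$ tends to
$$q_j^4q_i\int_0^1\{Q_j(1,\xi)+Q_j(\xi,1)\}\,d\xi=-\tfrac18(A_j-B_j)q_j^4q_i=-\tfrac3{10}k_jq_j^4q_i .$$
The contribution of $P$ would vanish exactly if $y_j=x_j$ and $y_i=x_i$. Substitute $y_l=x_l+D_l$, and integrate the term containing $dD_i$ by parts; there are no boundary terms, because $P(x,0)=P(x,x)=0$. Up to $O(w^6)$, the contribution of $P$ to $N_{ji}/(c_j\alpha_j)$ is then
\begin{multline*}
\int_0^tP_y(x_j(t),x_j(u))D_j(u)\,dy_i(u)+D_j(t)\int_0^tP_y(x_j(s),x_j(t))\,dx_i(s)\\
-\int_0^tP_y(x_j(t),x_j(u))D_i(u)\,dx_j(u).
\end{multline*}
We have $P_y=xy-x^2/2$, and
$$\int_0^1(\xi-\tfrac12)\xi^2\,d\xi=\tfrac1{12},\qquad\int_0^1(\xi-\tfrac12\xi^2)\,d\xi=\tfrac13 .$$
After division by $w^5$, the three terms therefore tend to $\frac1{12}k_jq_j^4q_i$, $\frac13k_jq_j^4q_i$ and $-\frac1{12}k_iq_i^2q_j^3$. Altogether,
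$$N_{ji}=\frac{\mu q_iq_j}{60}(7k_jq_j-5k_iq_i)\,w^5+o(w^5).$$
Now \eqref{N} gives $k_iq_i+k_jq_j=0$ for all $i\ne j$. Since $L\ge3$, every $k_j$ is zero. Thus $\tilde a_j=b_j$ and $\tilde b_j=b_j+\alpha_j=a_j$.

\medskip\noindent\emph{Step 4: the margins agree near zero.} Let $\mathbf x=(x_l)$ and $\mathbf y=(y_l)$. For any two models with the same $\mathbf x,\mathbf y$ and the same covariances,
\begin{equation}\label{Z}
p_{jj}(t)-\tilde p_{jj}(t)=\Delta_j(t,t)+\iint_{[0,t]^2}Z_j(\mathbf x(s),\mathbf y(u))\,dx_j(s)\,dy_j(u),
\end{equation}
where
$$Z_j=\partial_x\partial_yC_j\,\Big(\prod_{l\ne j}C_l-1\Big)-\partial_x\partial_y\tilde C_j\,\Big(\prod_{l\ne j}\tilde C_l-1\Big).$$
The function $Z_j$ is analytic. It vanishes at the origin together with its gradient, because each $C_l-\tilde C_l$ vanishes there to third order.

In the present case $\tilde C_l(x,y)=C_l(y,x)$, so $Z_j(\mathbf x,\mathbf y)=-Z_j(\mathbf y,\mathbf x)$. The integral in \eqref{Z} therefore vanishes when $\mathbf y$ is replaced by $\mathbf x$. Put $\omega(t)=\max_l\sup_{s\le t}|D_l(s)|$. Making this replacement in the argument of $Z_j$ changes the integral by $O(w^3\omega)$. So does replacing $dy_j$ by $dx_j$, as an integration by parts in $u$ shows. Hence $\Delta_j(t,t)=O(w^3\omega)$.

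On the other hand, $C_j-\tilde C_j$ is analytic and vanishes on both axes and on the diagonal. By \eqref{e2} it equals $xy(y-x)\{c_j\alpha_j/2+O(x+y)\}$. Thus $D_j=O(w\omega)$ for every $j$. Since $w\omega$ is non-decreasing, $\omega=O(w\omega)$, and so $\omega=0$ near zero. This proves (b).
\end{proof}

\begin{proof}[Proof of (c)]
For $L\ge3$, (a) and (b) show that $a_1-b_1$ is non-zero and has opposite signs in two distinct equivalent models. So they cannot both satisfy $\sigma_{11}\le\sigma_{21}$.

For $L=1$, take $(a,b)=(2,3)$, $(\tilde a,\tilde b)=(1,4)$, $c=1/2$, $x(t)=t$ and $y(t)=\Gamma(t)$. These two models are equivalent by Theorem 2.2.

For $L=2$, let all covariances equal $c=1/2$, and take
$$(a_1,b_1;a_2,b_2)=(2,3;4,1),\qquad(\tilde a_1,\tilde b_1;\tilde a_2,\tilde b_2)=(1,4;3,2).$$
In both models set $x_1=y_2=t$ and $x_2=y_1=f(t)$, with $f$ to be chosen. Then $\tilde M$ is obtained from $M$ by interchanging both the individuals and the causes. Hence
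$$\tilde p_{12}=p_{12},\qquad\tilde p_{21}=p_{21},\qquad\tilde p_{11}=p_{22},\qquad\tilde p_{22}=p_{11}.$$
As the margins agree, it suffices to solve the single equation $p_{11}=\tilde p_{11}$ for $f$.

Write $f(t)=t+\eta(t)$ and $v=\eta(t)/t$. Let $\eta$ range over the functions in $C^1[0,t_0]$ with $\eta(0)=\eta'(0)=0$ and $\|\eta\|:=\sup|\eta'|\le\varepsilon$, where $\varepsilon$ and $t_0$ are small. By \eqref{Z}, the derivative of $p_{11}-\tilde p_{11}$ is $G_1+f'G_2$, where
\begin{align*}
G_1&=\partial_x(C_1-\tilde C_1)(t,f(t))+\int_0^tZ_1\big((t,f(t)),(f(u),u)\big)f'(u)\,du=\tfrac c2t^2(v^2-1)+O(t^3),\\
G_2&=\partial_y(C_1-\tilde C_1)(t,f(t))+\int_0^tZ_1\big((s,f(s)),(f(t),t)\big)\,ds=\tfrac c2t^2(1+2v)+O(t^3).
\end{align*}
Here we used $C_1-\tilde C_1=\frac c2xy(y-x)+O((x+y)^4)$. The remainders are uniform in $\eta$. They are also Lipschitz in $\eta$ with constant $O(t^3)$, since $|\eta_1(s)-\eta_2(s)|\le s\|\eta_1-\eta_2\|$ and $Z_1$ vanishes to second order. The equation $f'=-G_1/G_2$ thus takes the form
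$$\eta'+2\eta/t=\mathcal N[\eta],\qquad\mathcal N[\eta](t)=\frac{3v^2}{1+2v}+O(t).$$
The function $\mathcal N[\eta]$ is continuous, vanishes at zero and is $O(\varepsilon^2+t_0)$. Its Lipschitz constant in $\eta$ is $O(\varepsilon+t_0)$.

Consider the map that sends $\eta$ to $t^{-2}\int_0^ts^2\mathcal N[\eta](s)\,ds$. Its image has norm at most $\frac53\sup|\mathcal N[\eta]|$, and the same bound holds for differences. For small $\varepsilon$, and then small $t_0$, it is therefore a contraction of the above set into itself. Its fixed point gives a function $f$ with $f'>0$, $f'(0)=1$ and $p_{11}=\tilde p_{11}$ on $[0,t_0]$. Rescale time so that $t_0$ becomes $\tau$. We obtain two distinct equivalent models with baseline hazards in $\cR$, both with $\sigma_{11}<\sigma_{21}$.
\end{proof}

By part (a), the sub-model with $\sigma_{1j}=\sigma_{2j}$ is identifiable for every $L$. This is the sub-model fitted to the hearing loss data by Ghosh et al.\ (2024a), and it is enough to impose the equality for one specified cause. By part (b), when $L\ge3$ no restriction on the variances is needed at any model in which the marginal incidences of the two individuals differ at times arbitrarily close to zero.

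None of the ambiguities above arises between two models whose baseline hazards belong to the family \eqref{family}. Indeed, $x_j\sim H^{(1)}_j\sim a(\gamma,\alpha)t^\gamma/\gamma$ determines $\gamma$ and $\alpha$, and likewise for $y_j$. The relation $x=a^{-1}\log(1+aH)$ between marginal and baseline cumulative hazards then determines each frailty variance. The covariances are determined as at the start of the proofs of Theorems 2.2 and 2.4. So all four theorems of Ghosh et al.\ (2024a) remain true with a common monitoring time.

\section{Maximum Likelihood Estimation}

Suppose that we observe $n$ independent copies of $(X,J_1,J_2)$, where $X$ has law $\nu$ and $\nu(I)=1$. The likelihood is proportional to the product of the values $p_{J_1J_2}(X)$. We consider the correlated cause-specific Gamma model with $L\ge3$, and let the baseline hazards range over all of $\cH$. The frailty parameter $\boldsymbol\theta=(a_j,b_j,c_j)_{j\le L}$ ranges over a compact set $\boldsymbol\Theta$ of admissible values with $a_1\le b_1$. The supremum of the likelihood need not be attained in $\cH$, so we allow approximate maximizers.

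\begin{theorem}
Let the true model have $\boldsymbol\theta\in\boldsymbol\Theta$ and baseline hazards in $\cR$. Let $\hat M_n$ have log-likelihood within $o(n)$ of the supremum. Then, almost surely, $\hat{\boldsymbol\theta}_n\to\boldsymbol\theta$, and $\hat H^{(k)}_j\to H^{(k)}_j$ uniformly on compact subsets of $[0,\tau)$.
\end{theorem}

\begin{proof}
We begin with the usual Hellinger argument (van de Geer, 1993). Every cell probability is a difference of two non-decreasing functions with values in $[0,1]$. These functions have finite $L_1(\nu)$ bracketing numbers (van der Vaart and Wellner, 1996, Theorem 2.7.5). For a bracket $0\le l\le u$, we have $\int(\sqrt u-\sqrt l)\sqrt{p_{ij}}\,d\nu\le\{\int(u-l)\,d\nu\}^{1/2}$. So the functions $\{\tilde p_{J_1J_2}(X)/p_{J_1J_2}(X)\}^{1/2}$, as $\tilde M$ varies, have finite $L_1$ bracketing numbers and obey a uniform strong law of large numbers.

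Since $\log z\le2(\sqrt z-1)$, the sample mean of $(\hat p/p)^{1/2}$ is at least $1-o(1)$. Hence $\sum_{i,j}\int(\hat p_{ij}p_{ij})^{1/2}d\nu\to1$, and $\hat p_{ij}\to p_{ij}$ in $L_1(\nu)$, almost surely.

The functions $\hat F^{(k)}_j$, and $\hat p_{ij}$ for $i,j\ge1$, are monotone. Their limits are continuous and $\nu$ has full support, so they converge uniformly on compact subsets of $[0,\tau)$. The same is then true of $\hat x_j$ and $\hat y_j$.

Let $\boldsymbol\theta^*$ be a limit point of $\hat{\boldsymbol\theta}_n$. For $i,j\ge1$, $p_{ij}(t)$ is the integral, against $dx_i\,dy_j$, of a continuous function of $(\mathbf x(s),\mathbf y(u),\boldsymbol\theta)$. Passing to the limit shows that the model with parameter $\boldsymbol\theta^*$ and marginal cumulative hazards $\mathbf x,\mathbf y$ is equivalent to the true one. Theorem 2.4 gives $\boldsymbol\theta^*=\boldsymbol\theta$. Finally, $\hat H^{(1)}_j=(e^{\hat a_j\hat x_j}-1)/\hat a_j\to H^{(1)}_j$, and similarly for the second individual.
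\end{proof}

\section{Concluding Remarks}

One common monitoring time is enough to identify both shared frailty models with non-parametric baseline hazards and non-parametric frailty distributions. In the correlated Gamma models, the competing risks themselves supply information. With one frailty per individual, any variation of the cause proportions over time gives identifiability. With cause-specific frailties, three causes leave at most an interchange of the variances of the two individuals.

Several questions remain open. We do not know whether $\cR$ can be replaced by $\cH$ in Theorems 2.3 and 2.4. The example with two causes has small cumulative hazards on $I$, and we have not decided whether it extends to follow-up long enough for every individual to fail. Finally, the variances in Theorem 2.4 are recovered from high-order terms, so they may be hard to estimate precisely. We have not studied rates of convergence.

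\section{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abbring, J. H., and van den Berg, G. J. (2003). The identifiability of the mixed proportional hazards competing risks model. Journal of the Royal Statistical Society Series B, 65(3), 701--710.

Alsina, C., Frank, M. J., and Schweizer, B. (2006). Associative Functions: Triangular Norms and Copulas. World Scientific.

Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). Regular Variation. Cambridge University Press.

Chang, I-S., Wen, C.-C., and Wu, Y.-J. (2007). A profile likelihood theory for the correlated gamma-frailty model with current status family data. Statistica Sinica, 17, 1023--1046.

Elbers, C., and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. The Review of Economic Studies, 49(3), 403--409.

Ghosh, B. (2026). Bivariate Current Status Data with Competing Risks using Frailty Models. Ph.D. thesis, Indian Statistical Institute.

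Ghosh, B., Dewanji, A., and Das, S. (2024a). Parametric analysis of bivariate current status data with competing risks using frailty model. arXiv:2405.05773.

Ghosh, B., Dewanji, A., and Das, S. (2024b). Model identifiability for bivariate failure time data with competing risk: non-parametric cause-specific hazards and Gamma frailty. arXiv:2405.07722.

Gorfine, M., and Hsu, L. (2011). Frailty-based competing risks model for multivariate survival data. Biometrics, 67(2), 415--426.

Heckman, J., and Singer, B. (1984). The identifiability of the proportional hazard model. The Review of Economic Studies, 51(2), 231--241.

Hens, N., Wienke, A., Aerts, M., and Molenberghs, G. (2009). The correlated and shared gamma frailty model for bivariate current status data: an illustration for cross-sectional serological data. Statistics in Medicine, 28, 2785--2800.

Honor\'e, B. E. (1993). Identification results for duration models with multiple spells. The Review of Economic Studies, 60(1), 241--246.

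Jewell, N. P., van der Laan, M., and Lei, X. (2005). Bivariate current status data with univariate monitoring times. Biometrika, 92(4), 847--862.

Sungur, E. A., and Yang, Y. (1996). Diagonal copulas of Archimedean class. Communications in Statistics -- Theory and Methods, 25(7), 1659--1676.

Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. The Annals of Statistics, 21(1), 14--44.

van der Vaart, A. W., and Wellner, J. A. (1996). Weak Convergence and Empirical Processes. Springer.

Yashin, A. I., Vaupel, J. W., and Iachine, I. A. (1995). Correlated individual frailty: an advantageous approach to survival analysis of bivariate data. Mathematical Population Studies, 5(2), 145--159.

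\endgroup
\end{document}
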